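# The price of superfast multiplier estimates in an interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osborne accelerated the multiplier estimates of the affine scaling method by feeding them back as weights. Linear programs with three variables, $n$ constraints and integer entries of $O(n^2)$ bits are constructed on which this is very costly. For any fixed step fraction, large $n$, and starting points in a box near one vertex, the accelerated method needs at least $2^{n/4}$ iterations to guess the optimal vertex, while the unweighted method needs $O(n^3)$. If a floor $\exp(-t^\nu)$ is put under the weights at iteration $t$, the count on the same problems is $\Theta(n^{2/(2-\nu)})$ for $4/3\le\nu<2$, and $2^{\Theta(n)}$ for $\nu=2$.

## 1. Introduction

This paper asks whether faster convergence of the multiplier estimates helps an interior point method to find the optimal vertex of a linear program. The question comes from Osborne [7], whose concern is with problems having few variables and many constraints. His algorithm is the affine scaling iteration of Dikin [3] and Barnes [2], with steps that go a fixed fraction $\Delta$ of the way to the boundary. It stops when the optimal vertex can be read off from the smallest residuals or the largest multiplier estimates. He gives it in two forms:

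(i) an unweighted form, in which the estimates at iteration $t$ are in error by $O(\gamma_t^2)$ near a nondegenerate solution, $\gamma_t$ being of the order of the active residuals; and

(ii) a weighted form, derived from [6], in which the moduli of the estimates are fed back as weights and the error is the 'superfast' $O(\prod_{s\le t}\gamma_s^2)$. This is $\exp(-\Omega(t^2))$ when the residuals decrease geometrically.

His experiments with (ii) were encouraging for one scaling of the weights and disappointing for another.

Much is known about (i). It converges for $\Delta\le 2/3$ [10], and can fail on a degenerate problem for $\Delta$ near 1 [4]. Megiddo and Shub [5] showed that its trajectories can pass near every vertex of a Klee–Minty cube, and the idea of confining the iteration to a path of edges is taken from them. Their example needs a growing number of variables, as does the exponential lower bound for barrier methods in [1]. With two variables, Powell [8] showed that Karmarkar's method can need a number of iterations proportional to the number of constraints, and Vanderbei [11] showed that affine scaling can stall when there are infinitely many constraints. At a fixed point the update in (ii) is iteratively reweighted least squares, which can be trapped by a weight that becomes exactly zero [9]. I know of no published bound on the iteration count of (ii).

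A family of problems in three variables is described in Section 2. Section 3 shows that, from starting points near one vertex, (ii) needs exponentially many iterations on this family for every fixed $\Delta$. The bound covers both of Osborne's scalings and a wide class of other updates. Section 4 shows that (i) needs only polynomially many iterations from the same points. It also determines the order of the cost of intermediate methods, in which the weights have a decreasing positive floor. In summary, for these methods on this family, an asymptotic multiplier error of $\exp(-t^\nu)$ costs $\Theta(n^{2/(2-\nu)})$ iterations when $4/3\le\nu<2$. The cost ceases to be polynomial exactly at Osborne's exponent $\nu=2$.

## 2. The methods and the test problems

The problem is to minimise $c^Tx$ subject to $Ax\ge b$, where $A$ has rows $a_0^T,\dots,a_{n-1}^T$. Let $x$ be strictly feasible, with residuals $y=Ax-b$, and let $w\ge0$ be the weights. Put $D_j=w_j/y_j^2$ and $D=\operatorname{diag}(D_j)$. The direction $d$ and multiplier estimate $u$ are given by

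$$A^TDA\,d=c,\qquad \delta=Ad,\qquad u=D\delta, \tag{2.1}$$

so that $A^Tu=c$. The step is that of [7, Section 3]:

$$x^+=x-\alpha d,\qquad \alpha=\Delta\big/\max_j(\delta_j/y_j),\qquad 0<\Delta<1. \tag{2.2}$$

An index attaining the maximum is said to *block*. Writing $1-\Delta=e^{-\lambda}$, we have $y_j^+\ge e^{-\lambda}y_j$ for all $j$, with equality if $j$ blocks. Arithmetic is exact.

The unweighted method has $w_j\equiv1$. In this notation Osborne's updates (2.16) and (2.18), with the absolute values that he recommends, are

$$w_j^+=|u_j|\qquad\text{and}\qquad w_j^+=\|a_j\|\,|u_j|. \tag{2.3}$$

To define the test problem $P_n$, let

$$m=n-4,\qquad K=2^n,\qquad B=K^{12},\qquad \beta_j=B^{j+2}\quad(j\ge-1).$$

Put $e_j=2$ for $j<m$ and $e_m=0$. The objective vector is $c=(-1,1,1)^T$, and the residuals are

$$y_0=x_1,\quad y_1=x_2,\quad y_2=x_3,\qquad y_{j+3}=\beta_j+e_jy_{j+1}-y_j\quad(0\le j\le m). \tag{2.4}$$

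The entries of $A$ and $b$ are integers of $O(n)$ and $O(n^2)$ bits respectively. The starting point is any point of the box

$$B^{-n}\le x_1\le2B^{-n},\qquad 1\le x_2,x_3\le2. \tag{2.5}$$

Induction in (2.4) gives $\beta_j/2\le y_{j+3}\le2\beta_j$ there, so these points are strictly feasible.

Let $G_{-2}=G_{-1}=0$ and $G_i=G_{i-1}+G_{i-2}+1$ for $i\ge0$. Then $G_{i+1}=2G_i-G_{i-2}\le 2G_i$ for $i\ge0$, and it follows that

$$G_{i-2}\le G_{i-1}\le\tfrac23G_i,\qquad \sum_{i=0}^mG_i\le K/8. \tag{2.6}$$

**Lemma 2.1.** *Let $0\le k\le m$.*

(a) *The vectors $a_k,a_{k+1},a_{k+2}$ form a basis, and $c=-a_k+a_{k+1}+a_{k+2}$. For $j\ge k$, the absolute values of the coordinates of $a_j$ in this basis sum to at most $2^{j-k}$.*

(b) *For $0\le i\le k$,*

$$y_{k-i}=G_iy_k-G_{i-2}y_{k+1}-G_{i-1}y_{k+2}+\sum_{l=1}^iG_{i-l}\beta_{k-l}. \tag{2.7}$$

*The same identity without the last sum holds for the $a_j$ and for the $\delta_j$.*

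**Proof.** Part (a) follows by induction from $a_{j+3}=e_ja_{j+1}-a_j$. Part (b) is trivial for $i=0$. For $k<m$, substituting $y_k=\beta_k+2y_{k+1}-y_{k+3}$ turns the identity for $(k,i)$ into that for $(k+1,i+1)$. ∎

In particular $1\le\|a_j\|\le K$ and $c=a_{m+1}+a_{m+2}+a_{m+3}$. At the point where the residuals indexed by

$$\sigma=\{m+1,m+2,m+3\}$$

vanish, all the others are at least $\beta_m$, by (2.7). Thus $P_n$ has a unique solution, which is a nondegenerate vertex with multipliers $1,1,1$.

Fix either of Osborne's guesses: the indices of the three smallest residuals, or those of the three largest multiplier estimates. Let $N$ be the first iteration at which the guess is $\sigma$, with $N=\infty$ if there is none. All results hold for both guesses.

The lower bounds need little information about the weights. Let the *floor* be either $\eta_t\equiv0$, or $\eta_t=\exp(-t^\nu)$ with $4/3\le\nu\le2$. Call the weights *admissible* if $K^{-1}\le w_j^{(0)}\le1$ and, for all $j$ and $t$,

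$$0\le w_j^{(t+1)}\le\max\{K|u_j^{(t)}|,\ \eta_{t+1}\}, \tag{2.8}$$

$$w_j^{(t+1)}\ge K^{-2}\quad\text{whenever}\quad|u_j^{(t)}|\ge K^{-1}. \tag{2.9}$$

**Remark 2.1.** With zero floor, (2.8) is the property that produces superfast convergence, since it makes the estimate for an inactive constraint shrink by a factor $O(\gamma_t^2)$ at each step. Condition (2.9) says only that a substantial multiplier keeps some weight. Both updates (2.3) are admissible with zero floor. So are the rules obtained from the first by multiplying each weight by a factor in $[K^{-1},K]$, which may change at every step.

The next result is a form of Dikin's bound on the estimates (see [12]). A proof is given in the Appendix.

**Lemma 2.2.** *For $P_n$, if $w\ge0$ and $A^TDA$ is nonsingular, then $|u_j|\le2K^2$ for all $j$.*

From now on $\Delta$ and $\nu$ are fixed, and $n$ exceeds a bound depending only on them. Unless stated otherwise, constants also depend only on $\Delta$ and $\nu$.

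## 3. Development of the lower bound

The iterates will follow in turn the edges $y_{k+1}=y_{k+2}=0$, $k=0,\dots,m$. Edge $k$ ends at constraint $k+3$. Constraint $k+4$, which ends the next edge, is parallel to edge $k$, so its weight collapses while edge $k$ is traversed. It recovers only after its own residual has been made very small, and this makes later collapses faster.

Say that $(x,w)$ is in *position $k$*, where $0\le k\le m$, if $x$ is strictly feasible and

$$\begin{aligned}
&Y:=\max(y_{k+1},y_{k+2})\le K^{-5}\beta_{k-1},\qquad 0\le w_j\le K^2\ \text{ for all }j,\\
&w_j\ge K^{-2}\ \text{ for }j=k+1,\ j=k+2,\text{ and at least one }j\le k.
\end{aligned} \tag{3.1}$$

By Lemma 2.1 the three rows in the last condition are independent, so $A^TDA$ is nonsingular. Put

$$Z=y_k+2\beta_{k-1},\qquad M=\max(|\delta_k|,|\delta_{k+1}|,|\delta_{k+2}|).$$

Statements about indices greater than $n-1$ are to be omitted.

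**Lemma 3.1.** *In position $k$ we have $y_k,y_{k+3},Z\le2\beta_k$, and*

$$\beta_k\le y_k+y_{k+3}\le\beta_k+2Y,\qquad y_j\ge\tfrac12\beta_{k+1}\quad(j\ge k+4), \tag{3.2}$$

$$G_iy_k\le y_{k-i}\le G_iZ\quad(0\le i\le k),\qquad y_{k-i}\ge\tfrac12\beta_{k-1}\quad(1\le i\le k), \tag{3.3}$$

$$|\delta_j|\le2K^4y_j^2\quad(j=k+1,k+2),\qquad M\le K^5Z^2, \tag{3.4}$$

$$|u_{k+3}|\le3K^5(Z/y_{k+3})^2w_{k+3},\qquad |u_j|\le K^{-17}w_j\quad(j\ge k+4), \tag{3.5}$$

$$|u_{k+4}|\le K^{-1}(Y/\beta_k)^2w_{k+4}. \tag{3.6}$$

**Proof.** The first part of (3.2), and hence the bounds by $2\beta_k$, come from (2.4). Induction in (2.4) then gives $\frac12\beta_{j-3}\le y_j\le2\beta_{j-3}$ for $j\ge k+4$. For $i\ge1$, (2.7) gives

$$G_iy_k+G_{i-1}(\beta_{k-1}-2Y)\le y_{k-i}\le G_iZ,$$

which proves (3.3).

If $w_j\ge K^{-2}$, then $|\delta_j|\le2K^4y_j^2$ by Lemma 2.2. Apply this to $k+1$, $k+2$ and the index $k-i$ supplied by (3.1). Lemma 2.1(b) then gives $|\delta_k|\le2K^4(G_iZ^2+Y^2)$, and (3.4) follows.

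Finally use $u_j=w_j\delta_j/y_j^2$ together with

$$|\delta_{k+3}|\le3M,\qquad |\delta_j|\le KM\quad(j\ge k+4),\qquad |\delta_{k+4}|=|e_{k+1}\delta_{k+2}-\delta_{k+1}|\le6K^4Y^2.$$

These give (3.5) and (3.6). ∎

A step from position $k$ is called *ordinary* if $u_{k+3}\le1/10$.

**Lemma 3.2.** *In position $k$ we have $\delta_k\le0$, $u_{k+2}\ge1/4$, $|u_j|\le2$ for all $j$, and $u_j\le K^{-2}$ for $j\le k$. In addition:*

(a) *if the step is ordinary, then $u_{k+1}\ge1/10$, $\delta_k\le-K^{-3}y_k^2$, and $|u_j|\ge K^{-1}$ for some $j\le k$;*

(b) *if $k<m$, then $|u_j|\ge K^{-1}$ for some $j\le k+1$; and*

(c) *if $k=m$, then $u_{k+1}\ge1/4$.*

**Proof.** Put

$$H=\sum_{i=0}^kG_i^2D_{k-i}>0,\qquad V=-H\delta_k.$$

By Lemma 2.1(b), $u_{k-i}=G_iD_{k-i}\delta_k+\epsilon_i$, where $\epsilon_0=0$. By (3.1), (3.3) and (3.4), $|\epsilon_i|\le8K^{-4}G_i$. Hence $\sum G_i|\epsilon_i|\le K^{-2}/8$.

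Write $A^Tu=c$ in the basis $a_k,a_{k+1},a_{k+2}$. By (3.5), the terms with $j\ge k+4$ contribute at most $K^{-14}$ to each coordinate. Therefore, with errors of at most $K^{-2}$,

$$V+u_{k+3}\approx1,\qquad u_{k+1}\approx1-\theta_1V-e_ku_{k+3},\qquad u_{k+2}\approx1-\theta_2V. \tag{3.7}$$

Here $\theta_1$ and $\theta_2$ are weighted means of the ratios $G_{i-2}/G_i$ and $G_{i-1}/G_i$, so they lie in $[0,2/3]$.

We claim that $V\ge0$ and $u_{k+3}\ge0$. If $k=m$ then $\delta_{k+3}=-\delta_k$, so they cannot have opposite signs, and (3.7) gives the claim. If $k<m$, then $\delta_{k+3}=2\delta_{k+1}-\delta_k$ and

$$u_{k+1}=(1-\theta_1)V-u_{k+3}+O(K^{-2}). \tag{3.8}$$

If $u_{k+3}<0$, then $V\ge1-K^{-2}$ and $u_{k+1}>0$. Thus $\delta_k<0<\delta_{k+1}$, so $\delta_{k+3}>0$, a contradiction. If $V<0$, then $u_{k+3}\ge1-K^{-2}$ and $u_{k+1}<0$. Thus $\delta_{k+1}<0<\delta_k$, so $\delta_{k+3}<0$, again a contradiction.

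Hence $V$ and $u_{k+3}$ lie in $[0,1+K^{-2}]$. This gives (c) and the assertions preceding (a).

If $V\ge1/4$, then $\sum G_i|u_{k-i}|\ge1/8$, so some $|u_{k-i}|\ge K^{-1}$ by (2.6). If $V<1/4$ and $k<m$, then $u_{k+1}\le-1/4$ by (3.8). This proves (b).

In an ordinary step $V\ge4/5$, and $u_{k+1}\ge\frac13-\frac15-O(K^{-2})\ge\frac1{10}$. Also $H\le nK^2/y_k^2$ by (3.3), so $\delta_k=-V/H\le-K^{-3}y_k^2$. This proves (a). ∎

**Lemma 3.3.** *In position $k$ the following hold.*

(a) *If $y_k\le K^{-4}\beta_k$, then the step is ordinary and $|u_{k+3}|\le K^{-2}w_{k+3}$.*

(b) *An ordinary step increases $y_k$, decreases $y_{k+1}$ and $y_{k+2}$, and can be blocked only by $k+1$, $k+2$ or $k+3$.*

(c) *Suppose $\delta_k\le-K^{-11}\beta_k^2$, as is the case in an ordinary step with $y_k>K^{-4}\beta_k$. Then $\delta_{k+3}\ge\frac12K^{-11}\beta_k^2$ and $k+3$ blocks. Over any run of consecutive steps of this kind, $y_{k+1}$ and $y_{k+2}$ change by factors in $[1/2,2]$.*

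**Proof.** In (a), $Z\le2K^{-4}\beta_k$ and $y_{k+3}\ge\beta_k/2$. So (3.5) gives $|u_{k+3}|\le48K^{-3}w_{k+3}\le48/K$.

In (b), Lemma 3.2 gives $\delta_k<0<\delta_{k+1},\delta_{k+2}$. Hence $\delta_j<0$ for $j\le k$, and $\delta_{k+3}\ge|\delta_k|$. The largest ratio $\delta_j/y_j$ with $k+1\le j\le k+3$ is therefore at least $M/(2\beta_k)$. For $j\ge k+4$ the ratio is at most $2KM/\beta_{k+1}$, which is smaller.

In (c), (3.4) gives $|\delta_{k+1}|,|\delta_{k+2}|\le2K^{-30}\beta_k^2$. Thus $M=|\delta_k|$, $\delta_{k+3}\ge M/2$, and $\delta_j<0$ for $j\le k$. As in (b), no $j\ge k+4$ blocks. For $j=k+1,k+2$,

$$\frac{|\delta_j|}{y_j}\le2K^{-13}\beta_k\le4K^{-2}\,\frac{y_{k+3}}{\beta_k}\cdot\frac{\delta_{k+3}}{y_{k+3}}.$$

So $k+3$ blocks, and the relative change in $y_j$ is at most $4K^{-2}y_{k+3}/\beta_k$. Over a run these changes sum to at most $8K^{-2}/\Delta$. ∎

Now let the weights be admissible. The initial state is in position 0. By Lemmas 3.2(a) and 3.3(b), an ordinary step preserves position $k$. Once position $k$ is reached, define *stage $k$* to consist of:

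- the *waiting* steps, which are those with $y_k\le K^{-4}\beta_k$;
- the remaining ordinary steps, called *travelling* steps; and
- the first step that is not ordinary, which *closes* the stage.

They occur in this order, because ordinary steps increase $y_k$. Let $s_k$ be the first iteration of the stage with $y_k>K^{-4}\beta_k$, and let $T_k$ be the number of travelling steps.

Iteration $s_k-1$ is either a waiting step or a step from position $k-1$. In both cases it starts with $y_{k+3}\ge\beta_k/2$, by (3.2). Lemma 3.3(c) therefore gives

$$\tfrac12\beta_ke^{-\lambda(s+1)}\le y_{k+3}^{(s_k+s)}\le2\beta_ke^{-\lambda s},\qquad0\le s\le T_k. \tag{3.9}$$

**Lemma 3.4.** *Suppose stages $0,\dots,k$ occur in succession and stage $k$ closes. Put $W_k=-\ln\max\{w_{k+3}^{(s_k)},\eta_{s_k}\}$ and $C_0=1+7/\lambda$. Then, for a constant $c_0>0$,*

$$T_k\ge\sqrt{W_k/\lambda}-C_0n\qquad\text{and}\qquad T_k\ge c_0n^{4/3}. \tag{3.10}$$

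*The closing step starts with $y_{k+3}\le K^{-5}\beta_k$ and decreases $y_{k+2}$ and $y_{k+3}$. If $k<m$, it leads to position $k+1$.*

**Proof.** By (3.5) and (3.9), at iteration $s_k+s$ we have $K|u_{k+3}|\le K^7e^{2\lambda s}w_{k+3}$. These factors exceed 1 and the floor does not increase. So (2.8) gives, at the closing step,

$$1<Ku_{k+3}\le e^{-W_k}K^{7(T_k+1)}e^{\lambda T_k(T_k+1)}.$$

Hence $W_k\le\lambda(T_k+C_0n)^2$, which is the first inequality.

Next we show that $s_0=\Omega(n^2)$. In a waiting step of stage 0, (3.1) and Lemma 3.2 give $|\delta_0|\le2K^2y_0^2$ and $\alpha\le y_1/\delta_1\le10K^2/y_1$. As long as $y_0/y_1\le K^{-5}$, the step is a waiting step and $y_0$ at most doubles, so this ratio grows by a factor of at most $2e^\lambda$. Its initial value is at most $2B^{-n}$, which gives the assertion.

At every iteration $t<s_k$, (3.5) and Lemma 3.3(a) give

$$w_{k+3}^{(t+1)}\le\max\{K^{-1}w_{k+3}^{(t)},\ \eta_{t+1}\}. \tag{3.11}$$

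Thus $w_{k+3}^{(s_k)}\le\max\{K^{-s_k/2},\eta_{s_k/2}\}$. Since $s_k\ge s_0$ and $\nu\ge4/3$, we obtain $W_k=\Omega(n^{8/3})$. The second inequality in (3.10) follows from the first.

By (3.9), the closing step now starts with $y_{k+3}\le K^{-5}\beta_k$. In this step $u_{k+2}$ and $u_{k+3}$ exceed $1/10$, so both residuals decrease and both new weights are at least $K^{-2}$. The other conditions for position $k+1$ follow from Lemma 3.2, (2.8) and (2.9). ∎

Thus the stages do occur in succession, unless one of them never closes. The next lemma shows how their lengths compound.

**Lemma 3.5.** *If $2\le k<m$ and stage $k+1$ closes, then*

$$T_{k+1}\ge\min\Big\{\sqrt{2T_k\min(T_{k-1},T_{k-2})},\ \ \lambda^{-1/2}s_k^{\nu/2}\Big\}-C_0n. \tag{3.12}$$

*The second term of the outer minimum is omitted when the floor is zero.*

**Proof.** Put $S=\min(T_{k-1},T_{k-2})$. The residuals $y_{k+1}$ and $y_{k+2}$ satisfy (3.9) at the closing steps of stages $k-2$ and $k-1$ respectively. They then decrease until the closing step of stage $k$ is reached. Hence $Y\le\beta_ke^{-\lambda S}$ in every travelling step of stage $k$. By (3.6), in each of these steps

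$$w_{k+4}^+\le\max\{e^{-2\lambda S}w_{k+4},\ \eta_{s_k}\}.$$

At all other iterations before $s_{k+1}$, apply (3.11) with $k+1$ in place of $k$. This gives

$$e^{-W_{k+1}}\le\max\{e^{-2\lambda ST_k},\ \eta_{s_k}\},$$

and (3.10) completes the proof. ∎

No guess can succeed in position $k\le m-2$. There $k+2\notin\sigma$ and $m+3\in\sigma$, whereas Lemmas 3.1 and 3.2 give

$$y_{m+3}\ge B^2y_{k+2},\qquad u_{k+2}\ge\tfrac14,\qquad|u_{m+3}|\le K^{-15}. \tag{3.13}$$

If one of the stages $0,\dots,m-2$ never closes, then $N=\infty$. So in proving lower bounds we may assume that they all close, and then $N\ge T_0+\dots+T_{m-2}$.

**Theorem 3.1.** *Fix $\Delta\in(0,1)$ and let $n$ be sufficiently large. For every starting point in* (2.5) *and all admissible weights with zero floor, the iteration on $P_n$ has*

$$N\ge2^{n/4}.$$

*In particular this holds for both updates* (2.3), *started from unit weights.*

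**Proof.** Put $Q=3C_0n$ and $\tau_k=Q(2^{k/4}+1)$. We show that $T_k\ge\tau_k$ for $k\le m-2$. For $k\le2$ this follows from (3.10). For the induction step, (3.12) and the Cauchy–Schwarz inequality give

$$T_{k+1}\ge\sqrt{2\tau_k\tau_{k-2}}-\tfrac13Q\ge\sqrt2\,Q\big(2^{(k-1)/4}+1\big)-\tfrac13Q\ge\tau_{k+1}.$$

Thus $N\ge Q\,2^{(n-6)/4}\ge2^{n/4}$. ∎

**Theorem 3.2.** *Fix $\Delta\in(0,1)$ and $\nu\in[4/3,2]$, and let $n$ be sufficiently large. For every starting point in* (2.5) *and all admissible weights with floor $\exp(-t^\nu)$, the iteration on $P_n$ has $N=\Omega(n^{2/(2-\nu)})$ if $\nu<2$, and $N\ge2^{\Omega(n)}$ if $\nu=2$.*

**Proof.** If $\nu<2$, put $\tau_k=\epsilon k^q$ with $q=\nu/(2-\nu)$, so that $(q+1)\nu/2=q$. If $\nu=2$, put $\tau_k=(1+\epsilon)^k$. In either case a sufficiently small constant $\epsilon>0$ ensures that, for all $k$ beyond some constant,

$$\sqrt{2\tau_k\tau_{k-2}}\ge1.3\,\tau_{k+1},\qquad \lambda^{-1/2}\Big(\sum_{i<k}\tau_i\Big)^{\nu/2}\ge1.3\,\tau_{k+1}.$$

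We show by induction that $T_k\ge\tau_k$. Whenever $\tau_k\le c_0n^{4/3}$ this follows from (3.10). If $\tau_{k+1}>c_0n^{4/3}$, then $k$ is large because $n$ is, and $C_0n\le0.3\,\tau_{k+1}$. Since $s_k\ge\sum_{i<k}T_i$, (3.12) gives $T_{k+1}\ge\tau_{k+1}$. Now sum over $k\le m-2$, noting for $\nu<2$ that $q+1=2/(2-\nu)$. ∎

**Remark 3.1.** The margins in (3.13) show that both theorems remain true if the rows are normalised before the guess is made, or if the estimates are ranked by absolute value.

**Remark 3.2.** The proofs of (3.2) and (3.3) also apply at the points $y_k=y_{k+1}=y_{k+2}=0$, $0\le k\le m$. They show that these points are nondegenerate vertices, and by Lemma 2.1(a) each has exactly one descending edge. An active set method that descends along edges from the origin therefore solves $P_n$ in $n-3$ steps.

## 4. Comparison with unweighted and safeguarded iterations

Upper bounds will be proved for the unweighted method and for the safeguarded update

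$$w_j^{(0)}=1,\qquad w_j^{(t+1)}=\max\{|u_j^{(t)}|,\ \exp(-(t+1)^\nu)\}, \tag{4.1}$$

which is admissible.

Unit weights are not admissible, so stages must be defined separately for them. Lemmas 3.1–3.3 remain available, since they assume only (3.1). Let stage $k$ begin with $Y\le\frac12K^{-5}\beta_{k-1}$ and end as soon as $y_{k+3}\le\frac12K^{-5}\beta_k$. Waiting steps and $s_k$ are defined as before, and all later steps of the stage are counted in $T_k$.

In these later steps $H\le nK^8/\beta_k^2$ and $D_{k+3}\le4K^{10}/\beta_k^2$. By (3.7),

$$1-K^{-2}\le V+u_{k+3}=(H+D_{k+3})|\delta_k|+e_kD_{k+3}\delta_{k+1},$$

and the last term is $O(K^{-20})$. Hence $\delta_k\le-K^{-11}\beta_k^2$ and Lemma 3.3(c) applies. It follows that position $k$ persists to the end of the stage, that (3.9) holds, and that

$$T_k=O(n)\quad\text{for the unweighted method.} \tag{4.2}$$

For $k<m$, the stage ends in a state from which stage $k+1$ can begin.

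It remains to count the waiting steps. For either method, let $\mu_k$ be the least of $y_k,y_{k+1},y_{k+2}$ at the beginning of stage $k$, and put $L_k=\ln(\beta_m/\mu_k)$. Then $L_k\ge n$ and $L_0=O(n^2)$.

**Lemma 4.1.** *For the unweighted method and for* (4.1), *stage $k$ has $O(L_k)$ waiting steps. If all $T_k\le T$, then stages $0,\dots,m$ take $O(n^3+nT)$ steps altogether.*

**Proof.** In a waiting step, $u_j$ and $w_j$ lie in $[1/10,2]$ for $j=k+1,k+2$. Hence

$$y_j/20\le\delta_j/y_j\le20y_j\qquad(j=k+1,k+2). \tag{4.3}$$

If $k+3$ blocks, then (3.2) gives $y_k^+\ge\Delta\beta_k/2$, so this is the last waiting step. Otherwise $k+1$ or $k+2$ blocks, and $\Delta/(20Y)\le\alpha\le20\Delta/Y$. Using Lemma 3.2(a), and writing $\rho=K^{-4}y_k/Y$, we then have

$$Y^+\le\Big(1-\frac\Delta{400}\Big)Y,\qquad y_k^+\ge(1+\rho)y_k,\qquad \frac1{y_j^+}-\frac1{y_j}\le\frac{400e^\lambda}{Y}\quad(j=k+1,k+2). \tag{4.4}$$

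There are $O(L_k)$ such steps with $Y\ge\mu_k$. Summing a geometric series shows that they increase $1/y_{k+1}$ and $1/y_{k+2}$ by $O(1/\mu_k)$ in total.

Once $Y<\mu_k\le y_k$, another $O(n)$ steps make $\rho\ge2$. After that $\rho^+\ge\rho^2$ and $y_k^+\ge\rho y_k$, so waiting ends within $O(\ln L_k)$ further steps. This proves the first assertion.

Each step reduces a residual by a factor of at most $e^\lambda$. Together with Lemma 3.3(c), the preceding estimates show that $y_{k+1}$ and $y_{k+2}$ are at least $\mu_k\exp(-O(n+\ln L_k))$ at the end of the stage. Using (3.9) for $y_{k+3}$, we obtain for a constant $C$

$$L_{k+1}\le\max\{L_k+C(n+\ln L_k),\ \ C(n^2+T_k)\}.$$

So $L=\max_kL_k$ satisfies $L=O(n^2+T+n\ln L)$. As $\ln L\le\sqrt L$, this gives $L=O(n^2+T)$. Summing over the stages proves the second assertion. ∎

Both guesses are correct in position $m$ if

$$y_{m+3}\le K^{-5}\beta_m\qquad\text{and}\qquad u_{m+3}>1/10. \tag{4.5}$$

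Indeed, Lemmas 3.1 and 3.2 then give $u_{m+1},u_{m+2}\ge1/4$, while $y_j\ge\beta_m/2$ and $u_j\le K^{-2}$ for all $j\le m$.

**Theorem 4.1.** *Fix $\Delta\in(0,1)$ and let $n$ be sufficiently large. From every starting point in* (2.5), *the unweighted method on $P_n$ has $N=O(n^3)$.*

**Proof.** By (4.2) and Lemma 4.1, stage $m$ ends after $O(n^3)$ iterations, in position $m$ and with $y_{m+3}\le\frac12K^{-5}\beta_m$. At that point $D_{m+3}\ge H$ and $\delta_{m+3}=-\delta_m$, so $u_{m+3}\ge V$. By (3.7), (4.5) holds. ∎

**Theorem 4.2.** *Fix $\Delta\in(0,1)$ and $\nu\in[4/3,2]$, and let $n$ be sufficiently large. From every starting point in* (2.5), *the method* (4.1) *on $P_n$ has*

$$N=\Theta\big(n^{2/(2-\nu)}\big)\quad(\nu<2),\qquad N=2^{\Theta(n)}\quad(\nu=2).$$

*If the iteration is continued, it converges to the solution. For fixed $n$, as $t\to\infty$, the error in the multiplier estimates is $O(\exp(-t^\nu))$ if $\nu<2$, and at most $\exp(-\Omega(t^2))$ if $\nu=2$.*

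**Proof.** The lower bounds are Theorem 3.2. For the upper bounds, consider the travelling step at iteration $s_k+s$. Lemma 3.3(c) and (3.9) give

$$w_{k+3}^+\ge K^{-12}e^{2\lambda s}w_{k+3}.$$

This weight is at least $\exp(-s_k^\nu)$ at iteration $s_k$, and it never exceeds $K^2$. Hence

$$T_k=O(n+s_k^{\nu/2}). \tag{4.6}$$

With Lemma 4.1 this shows that every stage closes. By Lemma 3.4, (4.5) holds at the closing step of stage $m$. So $N$ is at most the total length $N'$ of the stages.

If $\nu<2$, Lemma 4.1 and (4.6) give $N'=O(n^3+nN'^{\,\nu/2})$. Since $2/(2-\nu)\ge3$, it follows that $N'=O(n^{2/(2-\nu)})$.

If $\nu=2$, let stage $k$ begin at iteration $t_k$. All residuals are then at least $B^{-n}e^{-\lambda t_k}$, so $L_k=O(n^2+t_k)$. Lemma 4.1 and (4.6) give $t_{k+1}+n^2\le C(t_k+n^2)$ for a constant $C$. Hence $N'\le2^{O(n)}$.

For the last assertions, put $Y=\max_{j\in\sigma}y_j$. After stage $m$ we have $Y\le K^{-5}\beta_m$, all weights are at most 2, and those in $\sigma$ are at least $1/10$. Under these conditions (2.7) and Lemma 2.2 give, for $j\notin\sigma$,

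$$y_j\ge\beta_m/2,\qquad|\delta_j|\le20K^3Y^2,\qquad|u_j|\le80K^3(Y/\beta_m)^2w_j.$$

Also $A^Tu=c$ gives $|u_i-1|\le K\max_{j\notin\sigma}|u_j|$ for $i\in\sigma$. So (4.3) holds for the indices in $\sigma$, one of them blocks, and the conditions persist. As in (4.4), $Y$ decreases geometrically.

It follows that $|u_j^{(t)}|\le C_ne^{-c_1t}w_j^{(t)}$ for $j\notin\sigma$, where $c_1>0$ and $C_n$ may depend on $n$. Let $h_t=\exp(-t^\nu)$ if $\nu<2$. If $\nu=2$, let $h_t=\exp(-c_2t^2)$ with $0<c_2<\min(1,c_1/2)$. In both cases $h_t\ge\eta_t$ and $e^{-c_1t}h_t/h_{t+1}\to0$. By (4.1), $w_j^{(t)}/h_t$ is therefore bounded, and the multiplier error is $O(h_t)$. ∎

The counts are collected in Table 4.1.

**Table 4.1.** Iterations before a correct guess on $P_n$, for fixed $\Delta$, large $n$, and starting points (2.5).

| Weights | $N$ |
|---|---|
| Unit weights | $O(n^3)$ |
| Update (4.1), $4/3\le\nu<2$ | $\Theta(n^{2/(2-\nu)})$ |
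| Update (4.1), $\nu=2$ | $2^{\Theta(n)}$ |
| Osborne's updates (2.3) | at least $2^{n/4}$ |

**Remark 4.1.** Theorem 3.1 does not exclude $N=\infty$, since under (2.3) a weight that vanishes stays zero. The exponential cost does not depend on this possibility. In Theorem 4.2 with $\nu=2$, every weight is positive, the iteration converges, and the estimates converge superfast.

**Remark 4.2.** The upper bounds are proved only for $P_n$. The lower bounds use a starting point near a vertex, and the exact linear dependence of $a_{k+1},a_{k+2},a_{k+4}$. Whether they have analogues for central starting points, or for matrices with rows in general position, is left open.

## Appendix

To prove Lemma 2.2, let $J$ range over the triples of indices for which $A_J$ is nonsingular, and put

$$\pi_J=\frac{(\det A_J)^2\prod_{j\in J}D_j}{\det(A^TDA)}.$$

By the Cauchy–Binet formula these nonnegative numbers sum to 1. The same formula, applied to the numerators in Cramer's rule, gives

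$$(A^TDA)^{-1}A^TDf=\sum_J\pi_JA_J^{-1}f_J\qquad\text{for every }f\in\mathbb R^n.$$

Take the scalar product with $c$. This shows that $u$ is a convex combination of the vectors $A_J^{-T}c$, each extended by zeros outside $J$. Since $A$ is integral, $|\det A_J|\ge1$. Cramer's rule and Hadamard's inequality then bound each component of these vectors by $\|c\|K^2<2K^2$. ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[2] E. R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems", *Math. Prog.* **36** (1986) 174–182.

[3] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming", *Soviet Math. Dokl.* **8** (1967) 674–675.

[4] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999", *SIAM J. Optim.* **7** (1997) 34–46.

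[5] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming", *Math. Oper. Res.* **14** (1989) 97–146.

[6] M. R. Osborne, "Dual barrier functions with superfast rates of convergence for the linear programming problem", *J. Austral. Math. Soc. Ser. B* **29** (1987) 39–58.

[7] M. R. Osborne, "An interior point method for linear programming", *J. Austral. Math. Soc. Ser. B* **31** (1990) 367–378.

[8] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming", *Math. Prog.* **62** (1993) 153–197.

[9] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: equivalence and convergence", arXiv:1601.02712 (2016).

[10] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems", *SIAM J. Optim.* **5** (1995) 525–551.

[11] R. J. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program", *Math. Oper. Res.* **20** (1995) 163–174.

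[12] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm", *Contemp. Math.* **114** (1990) 109–119.
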